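# The Limits of Verifying Strategic Properties with Agents That Act Only When Informed

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking ATL\* under imperfect information and perfect recall is undecidable. Ferrando and Malvone approximate it by enumerating sub-models with perfect information. A coalition goal certified in this way is achieved by a plan that prescribes actions only when all members know the history. We determine how far this requirement can be weakened by *exempting* some members, who then need to know the history only when they act themselves.

Fix a coalition of at least two agents and an LTL goal. With no exempt agent, all winning plans of this kind can be certified in polynomial time. With one, exponential time suffices, and for a safety goal every sound procedure that certifies them solves an EXPTIME-hard problem. With two, no sound terminating procedure certifies them all, again for a safety goal. The last proof uses Sperner's lemma.

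The first case gives a procedure for ATL\* that is polynomial in the model and strictly more conclusive than the sub-model procedure, read with one small correction. In contrast, reproducing the latter's answers exactly is NP-hard. Under the Strong Exponential Time Hypothesis, it cannot be done on $n$ states in time $c^n\cdot\mathrm{poly}$ for any $c<3^{1/3}$.

## 1 Introduction

The logics ATL and ATL\* [1] express what coalitions of agents can enforce. Their model checking problem is undecidable when agents have imperfect information and perfect recall [2], so a sound terminating procedure must sometimes give no answer. Ferrando and Malvone [3] proposed such a procedure. It deletes states until the information is perfect, checks sub-formulas on each resulting sub-model, and treats the rest of the formula by CTL\* model checking.

This method has two ways to show that a coalition succeeds. Inside a sub-model, the agents choose their actions with perfect information. In the CTL\* step, their actions do not matter. We consider plans that mix these situations freely: an agent either knows the history and is told what to do, or may behave arbitrarily. Knowledge is relative to the plan, and disregards histories on which the goal is already guaranteed.

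What remains to be specified is who else must be informed when an agent acts. In [3], the whole coalition must be. We exempt a set $D$ of its members, and ask for the cost of a sound procedure that answers positively whenever such a plan wins. For a fixed coalition of at least two agents, the answer is as follows.

| Exempt agents | Upper bound, for each fixed LTL goal | Lower bound, for the goal $G\,\mathit{safe}$ |
|---|---|---|
| none | polynomial time | as hard as perfect information |
| one | exponential time | EXPTIME-hard |
| two or more | none | no such procedure exists |

The lower bounds apply to every sound procedure, including those that also find strategies of other kinds. This distinction matters. We show that the exact answer of the sub-model procedure is NP-hard to compute, while a better answer is available in polynomial time. The last row rules out any such shortcut for two agents that each act only when they know the history.

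**Structure of the work.** Section 2 gives the definitions and the main theorem, and Section 3 a running example. Section 4 presents our procedure, with its complexity and soundness. Section 5 proves the lower bounds. Section 6 lists open questions.

**Related work.** The closest work is [3], together with its journal extension [4], which adds runtime verification for inconclusive cases. Other approximations use fixpoints for memoryless strategies [5], three-valued abstraction [6], or bounded recall [7]. We do not claim to subsume these.

A second line of work obtains decidability from conditions on all plays of a model, such as recurring common knowledge of the state [8] or hierarchical information [9]. Our condition concerns the plan, and only the points where it prescribes an action. The closest undecidability result is for consensus game acceptors [10], where two agents read correlated words and take one decision. We borrow this use of correlated words. There, as in [2], the winning strategies rely on choices made under uncertainty, which our plans cannot make.

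Several other ideas are borrowed. Tracking a second, indistinguishable run is the twin construction of fault diagnosis [11]. Our tree automaton follows the usual treatment of hierarchical information [12], and secretly monitoring one tape cell goes back to Reif [13]. Sperner's lemma is the classical obstruction to set agreement [14]. Separating a strong form of solvability from unsolvability is the viewpoint of promise constraint satisfaction [15].

## 2 Preliminaries

### 2.1 Model

**Definition 1.** A *concurrent game structure with imperfect information* (iCGS) is a tuple $M=\langle Ag,AP,S,s_I,\{Act_i\},\{\sim_i\},d,\delta,V\rangle$. It has finite sets of agents, atoms, states and actions, and an initial state $s_I$. Each $\sim_i$ is an equivalence relation on $S$. The nonempty set $d(i,s)\subseteq Act_i$ of enabled actions depends only on the $\sim_i$-class of $s$. The function $\delta$ maps a state and an enabled joint action to a state, and $V$ labels states with sets of atoms.

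The size $|M|$ includes the explicit table of $\delta$. *Histories* and *paths* are, respectively, finite and infinite sequences of states that follow transitions. We write $h_{\le k}$ for the prefix of length $k$. We write $h\sim_i h'$ if the two histories have equal length and are pointwise equivalent.

### 2.2 Syntax and semantics

We use ATL\* in negation normal form (NNF). Below, $\ell$ is a literal or a Boolean constant, and $\Gamma\subseteq Ag$.

$$\varphi::=\ell\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle\Gamma\rangle\!\rangle\psi\mid[\![\Gamma]\!]\psi$$

$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid X\psi\mid\psi U\psi\mid\psi R\psi$$

The temporal operators, including $F$ and $G$, have their usual meaning. LTL formulas are path formulas without strategic operators. In ATL, each path formula is one temporal operator applied to state formulas.

A *strategy* for agent $i$ maps histories to enabled actions. It is *uniform* if it is constant on $\sim_i$-classes. We have $M,s\models\langle\!\langle\Gamma\rangle\!\rangle\psi$ if the agents of $\Gamma$ have uniform strategies all of whose outcomes from $s$ satisfy $\psi$. The formula $[\![\Gamma]\!]\psi$ means $\neg\langle\!\langle\Gamma\rangle\!\rangle\neg\psi$. We omit $s$ when it is $s_I$. Dropping uniformity gives the perfect-information semantics $\models_{IR}$.

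### 2.3 The sub-model procedure

We follow the arXiv version of [3]. A *candidate* is a set $S^\star\subseteq S$ whose states are pairwise distinguishable for every agent occurring in $\varphi$. Its *negative sub-model* redirects all transitions leaving $S^\star$ to a sink where every literal is false. Its *positive sub-model* uses a sink where every literal is true.

The procedure runs through a list of candidates that includes all maximal ones. For each candidate it does the following.

1. It evaluates the strategic sub-formulas bottom-up in both sub-models under $\models_{IR}$. The results become fresh negative and positive atoms. Outside $S^\star$, negative atoms are false and positive atoms are true.
2. It forms $\varphi_A$ by replacing sub-formulas found true somewhere in the negative sub-model by their negative atoms, and the remaining strategic operators by the path quantifier $A$. It forms $\varphi_E$ similarly, with the positive sub-model and $E$.
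3. It returns $\top$ if $M\models\varphi_A$, and $\bot$ if $M\not\models\varphi_E$.

If no candidate gives a verdict, it returns "?".

Step 1 contains our one correction. The pseudocode of [3] does not put the positive atoms on deleted states. Without them, a candidate that deletes $s_I$ could refute a true formula.

### 2.4 Informed plans

Fix $M$, a state $s$, a coalition $\Gamma$ and an LTL goal $\psi$. All histories start in $s$. A history is *settled* if every path extending it satisfies $\psi$, and *open* otherwise. Prefixes of open histories are open.

**Definition 2.** A *plan* $\tau$ consists of a partial function $\tau_i$ from histories to enabled actions for each $i\in\Gamma$. A history or path is *compatible* with $\tau$ if each of its steps can be produced by a joint action that agrees with every $\tau_i$ defined at that point. The plan *wins* if all compatible paths satisfy $\psi$.

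Thus, where $\tau_i$ is undefined, the plan must tolerate every action of $i$.

**Definition 3.** Agent $i$ *knows* a compatible history $h$ if there is no open compatible history $h'\neq h$ with $h'\sim_i h$. For $D\subseteq\Gamma$, the plan is *$D$-informed* if, whenever $\tau_i$ is defined at an open compatible history $h$, agent $i$ and all agents of $\Gamma\setminus D$ know $h$. The agents of $D$ are called *exempt*.

**Definition 4.** A procedure *covers* $D$ for the goal $\psi$ if, on every model $M$:

- it terminates;
- it returns $\top$ only if $M\models\langle\!\langle\Gamma\rangle\!\rangle\psi$;
- it returns $\top$ whenever some $D$-informed plan wins from $s_I$.

We can now state the main result.

**Theorem 1.** *Fix a coalition $\Gamma$ of at least two agents and a set $D\subseteq\Gamma$.*

1. *If $D=\emptyset$, then for every LTL goal some procedure covers $D$ in time polynomial in $|M|$.*
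2. *If $|D|=1$, then for every LTL goal some procedure covers $D$ in time $2^{\mathrm{poly}(|M|)}$. For $G\,\mathit{safe}$, every covering procedure returns $\top$ on an EXPTIME-hard set of models.*
3. *If $|D|\ge2$, then no procedure covers $D$ for $G\,\mathit{safe}$.*

*The lower bounds use models with one agent outside $\Gamma$.*

The upper bounds are proved in Theorem 5, and the lower bounds in Theorems 7 and 8. On models with perfect information every plan is $\emptyset$-informed. Hence no covering procedure can be cheaper than perfect-information model checking of $\langle\!\langle\Gamma\rangle\!\rangle\psi$.

## 3 Dust storm scenario

A rover starts in $s_I$, and a storm pushes it to $u_1$ or $u_2$. These are the only two states that it cannot distinguish. The storm then clears, and $u_j$ leads to $v_j$. In $v_j$, route $j$ leads to a sink labelled $\mathit{goal}$, and the other route to an unlabelled sink.

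The formula $\langle\!\langle\mathit{rover}\rangle\!\rangle F\,\mathit{goal}$ is true. However, every candidate omits $u_1$ or $u_2$, so the formula fails at $s_I$ in every negative sub-model. The formula $AF\,\mathit{goal}$ is also false. The sub-model procedure therefore returns "?". The plan that only prescribes route $j$ in $v_j$ is $\emptyset$-informed and wins.

Now add an orbiter with perfect information to the coalition. Suppose that $u_j$ leads to $v_j$ if the orbiter sends a signal, and loops otherwise. The orbiter must now act while the rover is uncertain. There is a winning $\{\mathit{rover}\}$-informed plan, but no winning $\emptyset$-informed plan.

## 4 Our procedure

We replace the enumeration of sub-models by one game. The opponent may take over the coalition's actions for as long as he exhibits a second history that some member confuses with the real one.

### 4.1 Phase 0: preprocessing

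Translate $\psi$ into a deterministic parity automaton with $2^{2^{O(|\psi|)}}$ states and $2^{O(|\psi|)}$ priorities [16, 17]. Let $Q$ be the state set of its product with $M$, and let $q_s$ be the product state of the one-state history $s$. We identify histories from $s$ with their unique lifts from $q_s$. Product states inherit $\sim_i$ from their components in $M$.

Let $O\subseteq Q$ contain the states from which some path violates the parity condition. It is computable in time polynomial in the product. A history is open exactly when it ends in $O$.

We write $Post(q)$ for the set of successors of $q$. We write $Post(q,a)$ for those possible when $\Gamma$ plays the joint action $a$.

### 4.2 Phase 1: build the witness game

**Definition 5.** For $\Delta\subseteq\Gamma$, the *witness game* $\mathcal G_\Delta(M,\Gamma,\psi)$ is played by Eve and Adam. A position is either *free*, written $(q,-)$, or has the form $(q,(j,r))$, with a *witness* $(j,r)\in\Delta\times O$.

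At a free position, Eve chooses an enabled joint action $a$ of $\Gamma$, and we put $P=Post(q,a)$. At any other position she has no move, and $P=Post(q)$. Adam then chooses $q'\in P$ and does one of the following.

- **Drop.** He moves to $(q',-)$.
- **Start.** He moves to $(q',(j',r'))$, where $j'\in\Delta$, $r'\in P\cap O$, $r'\ne q'$ and $r'\sim_{j'}q'$.
- **Extend.** If the current witness is $(j,r)$, he moves to $(q',(j,r'))$, where $r'\in Post(r)\cap O$ and $r'\sim_j q'$.

The *projection* of a play is its sequence of first components. Eve wins if the projection satisfies the parity condition. The game from $s$ starts in $(q_s,-)$.

There are at most $|Q|+|\Delta||Q|^2$ positions. For $\Delta=\emptyset$, this is the ordinary perfect-information game for $\langle\!\langle\Gamma\rangle\!\rangle\psi$.

**Example 1.** In the first model of Section 3, Adam can move to $u_1$ with witness $u_2$. He cannot extend this witness, since $v_1$ and $v_2$ are distinguishable. He cannot start another, since $u_1$ has one successor. Eve thus regains control in $v_1$ and wins.

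### 4.3 Phase 2: check sub-formulas

We compute a set $L(\theta)\subseteq S$ for each state sub-formula $\theta$, bottom-up. For a path formula $\psi$, let $\psi^L$ be the LTL formula obtained by replacing each maximal state sub-formula $\chi$ by an atom true exactly on $L(\chi)$.

**Algorithm 1: $Label(M,\theta)$**

1. If $\theta$ is a literal or a constant, return the states where it holds.
2. If $\theta$ is a conjunction or a disjunction, return the intersection or the union of the sets for its operands.
3. If $\theta=\langle\!\langle\Gamma\rangle\!\rangle\psi$, return the states from which Eve wins $\mathcal G_\Gamma(M,\Gamma,\psi^L)$.
4. If $\theta=[\![\Gamma]\!]\psi$, return the states $s$ with $M,s\models_{IR}[\![\Gamma]\!]\psi^L$.

### 4.4 The overall model checking procedure

**Algorithm 2: $Check(M,\varphi)$**

1. If $s_I\in L(\varphi)$, return $\top$.
2. If $s_I\in L(NNF(\neg\varphi))$, return $\bot$.
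3. Return "?".

**Theorem 2.** *Algorithm 2 runs in 2EXPTIME. For each fixed formula it is polynomial in $|M|$. For ATL it is polynomial in $|M|+|\varphi|$.*

*Proof.* Each strategic sub-formula requires one parity game. In line 4 of Algorithm 1, this game is $\mathcal G_\emptyset(M,\Gamma,\neg\psi^L)$. Each game has size $N=\mathrm{poly}(|M|)\cdot2^{2^{O(|\varphi|)}}$ and $k=2^{O(|\varphi|)}$ priorities, and is solved in time $N^{O(k)}$ [18]. For ATL the automata have constant size. ∎

### 4.5 Soundness

We first relate plans, uniform strategies and the witness game. Throughout, $M,s,\Gamma,\psi$ are as in Section 2.4.

**Lemma 1.** *Let $\tau$ be a winning plan. Suppose that $\tau_i(h)=\tau_i(h')$ whenever both are defined and $h\sim_i h'$ are open and compatible. Then some uniform joint strategy $\sigma$ agrees with $\tau$ on open compatible histories and enforces $\psi$. This applies in particular to every winning $D$-informed plan.*

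*Proof.* On each $\sim_i$-class of histories, let $\sigma_i$ take the common value of $\tau_i$ on the open compatible members, if there is one. Otherwise use any fixed enabled action. An outcome of $\sigma$ either has a settled prefix or, by induction on its prefixes, is compatible with $\tau$. In both cases it satisfies $\psi$. For a $D$-informed plan, two histories as in the hypothesis are equal. ∎

Put $\Delta=\Gamma\setminus D$. Call a strategy of Eve *$D$-uniform* if, for each $i\in D$, the action it chooses for $i$ depends only on the $\sim_i$-class of the projected history.

**Lemma 2.** *If a $D$-informed plan wins, then Eve has a winning $D$-uniform strategy in $\mathcal G_\Delta$.*

*Proof.* Let $\tau$ be the plan, and take $\sigma$ from Lemma 1. At a free position with projected history $h$, Eve plays $\sigma(h)$. This strategy is $D$-uniform. We show that the following invariant holds as long as $h$ is open:

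> The history $h$ is compatible. If the witness is $(j,r)$, then $r$ is the last state of an open compatible history $h'\ne h$ with $h'\sim_j h$.

It holds initially. At a free position, $\sigma(h)$ agrees with $\tau$, so every extension of $h$ by a state of $P$ is compatible.

At a position with witness $(j,r)$, agent $j$ knows neither $h$ nor $h'$. As $j$ is not exempt, the plan prescribes nothing at either history. All their one-step extensions are therefore compatible. In both cases each move available to Adam preserves the invariant.

The projection of a play thus has a settled prefix or is compatible with $\tau$. Hence it satisfies $\psi$. ∎

For the converse, we must show that Adam never needs two witnesses at once.

**Lemma 3.** *If Eve has a winning $D$-uniform strategy in $\mathcal G_\Delta$, then $M,s\models\langle\!\langle\Gamma\rangle\!\rangle\psi$. If $D=\emptyset$, then moreover an $\emptyset$-informed plan wins.*

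*Proof.* Let $f$ be Eve's strategy. If the history $s$ is settled, the empty plan wins. Assume that it is open.

We build $\tau$ by induction on length. Call a compatible history *clear* if it is open and known to all agents of $\Delta$. Whether a history is clear depends only on the values of $\tau$ on shorter histories.

To each clear $h$ we assign a play prefix $\lambda(h)$ that follows $f$, projects to $h$, and ends in a free position. We set $\tau(h)=f(\lambda(h))$, and leave $\tau$ undefined on all other histories. We begin with $\lambda(s)=(q_s,-)$.

*Claim.* Let $g$ be clear, and let $h$ be an open compatible proper extension of $g$. Suppose that no prefix of $h$ longer than $g$, including $h$ itself, is clear. Then $\lambda(g)$ extends to a play prefix that follows $f$, projects to $h$, and has a witness at every new position.

We prove the claim by induction on $|h|$. Since $h$ is not clear, there are $j\in\Delta$ and an open compatible $h'\neq h$ with $h'\sim_j h$. The prefix $h'_{\le|g|}$ is open, compatible and $\sim_j$-equivalent to $g$. As $j$ knows $g$, this prefix equals $g$.

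Let $k>|g|$ be the first index where $h$ and $h'$ differ. We obtain a play prefix over $h_{\le k-1}$ as follows.

- If $k=|g|+1$, take $\lambda(g)$. Then $h_k,h'_k\in P$, because both histories are compatible with $\tau(g)=f(\lambda(g))$.
- Otherwise use the induction hypothesis. The last position has a witness, so $P$ contains all successors, and again $h_k,h'_k\in P$.

Adam now moves to $h_k$ and starts the witness $(j,h'_k)$. He then follows $h$ and extends the witness along $h'$. This is legal because all prefixes of $h'$ are open. Eve has no move at the new positions, so the claim follows.

Now let $h\ne s$ be clear, and let $g$ be its longest clear proper prefix. Use the claim, if necessary, to extend $\lambda(g)$ over $h_{\le|h|-1}$. One Drop move then gives $\lambda(h)$. This completes the construction.

To see that $\tau$ wins, it suffices to consider a compatible path $p$ all of whose prefixes are open. If infinitely many of them are clear, their images under $\lambda$ extend one another. They form a play over $p$ that follows $f$.

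Otherwise let $g$ be the last clear prefix. The claim gives arbitrarily long extensions of $\lambda(g)$ over $p$ that follow $f$. By König's lemma there is an infinite one. In both cases $p$ satisfies $\psi$, since $f$ wins.

Finally, the hypothesis of Lemma 1 holds. For $i\in\Delta$, two equivalent clear histories are equal. For $i\in D$, it follows from the $D$-uniformity of $f$. If $D=\emptyset$, the plan is $\emptyset$-informed by construction. ∎

**Theorem 3.** *Algorithm 2 is sound: $\top$ implies $M\models\varphi$, and $\bot$ implies $M\not\models\varphi$.*

*Proof.* We show by induction that $\theta$ holds on $L(\theta)$. The Boolean cases are immediate. Formulas in NNF are monotone in their state sub-formulas, so a path satisfying $\psi^L$ satisfies $\psi$. The case of $\langle\!\langle\Gamma\rangle\!\rangle$ then follows from Lemma 3. For $[\![\Gamma]\!]$, if every strategy has an outcome satisfying $\psi$, so does every uniform strategy. ∎

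**Theorem 4.** *Whenever the sub-model procedure of Section 2.3 returns $\top$ or $\bot$, Algorithm 2 returns the same value. The converse fails.*

*Proof.* Fix a candidate $S^\star$. Let $N(\theta)\subseteq S^\star$ be the set where $\theta$ is evaluated to true in the negative sub-model. We first prove $N(\theta)\subseteq L(\theta)$ by induction. The Boolean cases are immediate.

For a path $p$ starting in $S^\star$, let $p^\bot$ be obtained by replacing everything from its first state outside $S^\star$ by the sink. By monotonicity and the induction hypothesis,

$$p^\bot\text{ satisfies }\psi\text{ in the negative sub-model}\quad\Longrightarrow\quad p\text{ satisfies }\psi^L.\tag{1}$$

Here we also use that a state sub-formula true at the sink is true by its constants alone, so its set $L$ is all of $S$.

Let $s\in N(\langle\!\langle\Gamma\rangle\!\rangle\psi)$. Restrict a winning strategy of the sub-model to the histories inside $S^\star$, and regard it as a plan in $M$. For every compatible path $p$, the path $p^\bot$ is an outcome of that strategy. By (1), the plan wins for $\psi^L$.

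If a compatible history leaves $S^\star$, all paths extending it have the same image $p^\bot$. That history is therefore settled. So all open compatible histories lie inside $S^\star$, where every agent of $\Gamma$ distinguishes them. The plan is $\emptyset$-informed, and Lemma 2 gives $s\in L(\langle\!\langle\Gamma\rangle\!\rangle\psi)$.

Let $s\in N([\![\Gamma]\!]\psi)$. Any perfect-information strategy of $\Gamma$ in $M$ induces one in the sub-model. The latter has an outcome satisfying $\psi$, and this outcome is $p^\bot$ for some outcome $p$ in $M$. By (1), $s\in L([\![\Gamma]\!]\psi)$.

A second induction shows that every state satisfying $\theta_A$ belongs to $L(\theta)$, whichever sub-formulas were replaced. For a replaced sub-formula this is the inclusion just proved. If an operator was turned into $A$, all paths from the state satisfy $\psi^L$. The state then passes the tests in both lines 3 and 4 of Algorithm 1. This handles the verdict $\top$.

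The positive evaluation of $\theta$ is the complement of the negative evaluation of $NNF(\neg\theta)$. Hence $\neg\varphi_E$ has the form $(NNF(\neg\varphi))_A$, and the verdict $\bot$ gives $s_I\in L(NNF(\neg\varphi))$. By Theorem 3, Algorithm 2 then returns $\bot$.

The first model of Section 3 shows that the converse fails. ∎

The same lemmas give the upper bounds of the main theorem.

**Theorem 5.** *For each fixed LTL goal, $D$ can be covered in time $\mathrm{poly}(|M|)$ if $D=\emptyset$, and in time $2^{\mathrm{poly}(|M|)}$ if $|D|=1$.*

*Proof.* By Lemmas 2 and 3, it suffices to decide whether Eve has a winning $D$-uniform strategy in $\mathcal G_\Delta$. For $D=\emptyset$ we solve the parity game as in Theorem 2.

Let $D=\{o\}$. Represent the choices for $o$ by a tree whose directions are the $\sim_o$-classes of states and whose labels are actions of $o$. Define an alternating parity tree automaton whose states are the positions of the game, with their priorities.

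At a free position the automaton rejects if the label is not enabled. Otherwise it takes the label as the action of $o$, and existentially chooses the other actions of $\Gamma$. At every position it then branches universally over Adam's moves. It sends each resulting position $(q',w')$ in the direction of the class of $q'$.

An accepted tree together with an accepting run describes a winning $D$-uniform strategy, and conversely. The automaton has size polynomial in $|M|$. Nonemptiness of alternating parity tree automata is decidable in exponential time [19, 12]. ∎

## 5 Lower bounds

The models below have an agent $\mathit{env}\notin\Gamma$ with perfect information. The atom $\mathit{safe}$ holds everywhere except in a sink $\mathit{fail}$. We say that an agent *must play* $a$ in a state if $a$ leads to a safe sink $\mathit{ok}$, and its other actions lead to $\mathit{fail}$.

All actions are enabled everywhere, and actions not mentioned have no effect. A choice of $\mathit{env}$ that the description does not allow is replaced by a fixed allowed one. Members of $\Gamma$ that are not mentioned have perfect information and a single action. All agents recognise $s_I$ and the sinks.

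### 5.1 The cost of sub-models

The Strong Exponential Time Hypothesis (SETH) states that there is no $\varepsilon>0$ such that, for every $k$, $k$-SAT on $N$ variables is solvable in time $O(2^{(1-\varepsilon)N})$.

**Theorem 6.** *Let $\varphi=\langle\!\langle1\rangle\!\rangle G\,\mathit{safe}$ and $n=|S|$. Deciding whether some candidate's negative sub-model satisfies $\varphi$ at $s_I$ is NP-complete, and is possible in time $3^{n/3}\mathrm{poly}(|M|)$. Under SETH it is not possible in time $c^n\mathrm{poly}(|M|)$ for any $c<3^{1/3}$. Both lower bounds also hold for deciding whether the sub-model procedure returns $\top$.*

*Proof.* A candidate can be checked in polynomial time, and enlarging a successful candidate keeps it successful. Maximal candidates are the maximal independent sets of a graph on $n$ vertices. There are at most $3^{n/3}$ of them [20], and they can be listed with polynomial delay [21]. This gives the upper bounds.

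For the lower bounds, consider variables $x_1,\dots,x_m$ over $\{0,1,2\}$ and constraints $C_1,\dots,C_m\subseteq\{0,1,2\}^r$. Constraint $C_t$ applies to a list of $r$ variables that includes $x_{t+1}$, with indices taken cyclically.

The model has the $3m+2$ states $s_I$, $\mathit{fail}$ and $(t,a)$, where $1\le t\le m$ and $a\in\{0,1,2\}$. In $(t,a)$, agent 1 observes only $t$. Agent 1 chooses a tuple $\vec a\in\{0,1,2\}^r$, or an extra action that leads to $\mathit{fail}$. The environment chooses an index $l\le r$.

From $s_I$ the model moves to $(1,a_1)$. From $(t,a)$ it moves to $\mathit{fail}$ if $\vec a\notin C_t$. Otherwise it moves to $(t',a_l)$, where $x_{t'}$ is the $l$-th variable of $C_t$.

A satisfying assignment, together with $s_I$ and $\mathit{fail}$, forms a successful maximal candidate. Conversely, take a winning strategy in a negative sub-model. The states it reaches contain at most one value per variable, since they lie in the candidate. They contain at least one, since the list of $C_t$ includes $x_{t+1}$. Any tuple played at index $t$ agrees with these values and lies in $C_t$. So the values satisfy all constraints.

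The formula $AG\,\mathit{safe}$ is false in this model, and the sub-model procedure is sound by Theorems 3 and 4. It therefore returns $\top$ exactly when the constraints are satisfiable.

Now take a $k$-CNF with $N$ variables and $O(N)$ clauses. Fix $q\geq1$ and put $p=\lfloor q\log_2 3\rfloor$. Encode each block of $p$ Boolean variables by $q$ ternary variables, through a surjection $\{0,1,2\}^q\to\{0,1\}^p$. This gives $m=q\lceil N/p\rceil$ variables.

Distribute the clauses evenly among the $m$ indices. Let $C_t$ be the conjunction of those assigned to $t$, with its list padded by copies of $x_{t+1}$. Then $r$ is constant and the model has polynomial size. NP-hardness follows from 3-SAT, after adding unused variables to make the number of clauses linear.

Suppose there is an algorithm with $c<3^{1/3}$. For large $q$ we have $c^{3q/p}\le2^{1-3\varepsilon}$ for some $\varepsilon>0$ independent of $k$. The sparsification lemma [22] rewrites a $k$-CNF, in time $2^{\varepsilon N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\varepsilon N}$ $k$-CNFs with $O(N)$ clauses each. We would thus solve $k$-SAT in time $2^{(1-2\varepsilon)N}\mathrm{poly}(N)$ for every $k$, contradicting SETH. ∎

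### 5.2 One exempt agent

**Theorem 7.** *Let $|\Gamma|\ge2$ and $D=\{o\}$. Every procedure that covers $D$ for $G\,\mathit{safe}$ returns $\top$ on an EXPTIME-hard set of models. In particular, none runs in polynomial time.*

*Proof.* Consider the following game on deterministic finite automata $\mathcal A_1,\dots,\mathcal A_m$ with designated bad states. In each round Eve chooses a letter $a$, Adam replies with $b$, and all automata read $(a,b)$. Eve wins if no automaton ever enters a bad state.

Deciding the winner is EXPTIME-hard, since alternating polynomial space equals EXPTIME [23]. Indeed, take an alternating machine with binary branching that halts on all branches. Use one automaton per tape cell, storing the control state, the head position and that cell's content. Eve's letter declares the scanned symbol and the existential choice. Adam's letter gives the universal choice. An automaton enters a bad state on rejection, or on a false declaration about its own cell. Eve then wins exactly when the machine accepts.

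We turn this game into a model. Choose $c\in\Gamma\setminus\{o\}$ and give it perfect information. First $\mathit{env}$ selects an index $p$. From then on the state stores $p$ and the state of $\mathcal A_p$, both hidden from $o$. A bad automaton state leads to $\mathit{fail}$. Each round has two steps.

1. Agent $c$ announces a letter $a$. It is stored in the state and hidden from $o$.
2. The environment either continues or challenges.
   - To continue, it chooses $b$. The automaton reads $(a,b)$, and $o$ observes $(a,b)$.
   - To challenge, it chooses $(p_0,a_0,p_1,a_1)$ with $p_0\ne p_1$, $a_0\neq a_1$, and $(p,a)=(p_t,a_t)$ for some $t\in\{0,1\}$. Agent $o$ observes the quadruple but not $t$, and must play $t$.

The model has polynomial size.

Suppose Eve wins the automata game. Let $c$ follow her strategy, as a function of the letters observed by $o$. For each sequence of such letters that occurs, there is one history per index $p$, and $c$ announces the same letter in all of them. A given challenge is therefore available in at most one of them. Whenever $o$ is challenged, it knows the history and can play $t$. This is a winning $\{o\}$-informed plan.

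Conversely, take winning uniform strategies. Consider a sequence of letters that occurs for all $m$ indices, as the empty sequence does. Suppose that $c$ next announces different letters for two indices. The corresponding challenge gives two histories that $o$ cannot distinguish and that require different answers, which is impossible.

So the announcements agree, and each reply $b$ extends the sequence for all indices. This defines a strategy for Eve under which every automaton avoids its bad states.

A covering procedure therefore returns $\top$ exactly when Eve wins. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$. ∎

### 5.3 Two exempt agents

**Theorem 8.** *Suppose that $D$ contains two agents, 1 and 2. From a deterministic Turing machine $Z$ one can compute a model $M_Z$ with the following properties.*

1. *If $Z$ does not halt on the blank tape, a $D$-informed plan wins for $G\,\mathit{safe}$. This plan prescribes at most two actions along each compatible path.*
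2. *If $Z$ halts on the blank tape, then $M_Z\not\models\langle\!\langle\Gamma\rangle\!\rangle G\,\mathit{safe}$.*

*Consequently, no procedure covers $D$ for $G\,\mathit{safe}$.*

The difficulty is that in the first case an uncertain agent must be harmless whatever it does. Our model uses a weak test on three colours. Informed agents can pass it when the colours are all equal, and uniform strategies fail it when they are pairwise distinct. We first show that such a test is enough to detect halting.

**Configurations.** We assume that $Z$ has a one-way infinite tape, moves its head at every step, and never falls off the left end. Its halting state differs from its initial state and has no transitions.

A *configuration* is a finite word of tape symbols in which exactly one letter also carries a control state. A step applies one of finitely many *rules*, each of which rewrites two adjacent letters. If the head would leave the word, there is no step. Each rule is a length-preserving partial map on configurations. It is injective, because the new head position locates the rewritten letters.

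Let $I$ be the set of initial configurations, of all lengths, and let $H$ be the set of halting configurations. Then $Z$ halts exactly when some configuration in $I$ reaches one in $H$.

**Points and colours.** A *point* is a pair $v=(u,u')$ of configurations of equal length, read as a word of pairs of letters. A *move* acts on each coordinate by the identity, a rule, or the inverse of a rule. There are finitely many moves. Each is an injective partial map $f$ on points, and a finite automaton reading $v$ and $v'$ in parallel can check that $v'=f(v)$.

A *colouring* maps points to $\{0,1,2\}$. It is *admissible* if it obeys these restrictions at every point $(u,u')$:

| Condition | $u\in I$ | $u\in H$ | $u'\in I$ | $u'\in H$ |
|---|---|---|---|---|
| Allowed colours | 0 | 1, 2 | 0, 1 | 0, 2 |

A finite automaton can compute the colours allowed at a point.

**Lemma 4.**

1. *If $Z$ does not halt, some admissible colouring $\kappa$ satisfies $\kappa(f(v))=\kappa(v)$ for every move $f$ defined at $v$.*
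2. *If $Z$ halts, then for any admissible colourings $\kappa_X,\kappa_Y$ there are a point $v$ and moves $f_1,f_2$ defined at $v$ such that $\kappa_X(v)$, $\kappa_Y(f_1(v))$ and $\kappa_Y(f_2(v))$ are pairwise distinct.*

*Proof.* (1) Call a configuration *early* if it is connected to $I$ when steps are taken in either direction. Every configuration has at most one successor, and halting ones have none. So any configuration connected to a halting one reaches it. Hence no halting configuration is early.

Give $(u,u')$ colour 0 if $u$ is early, colour 1 if $u'$ is early and $u$ is not, and colour 2 otherwise. This colouring is admissible and invariant under moves.

(2) Let $u_0,\dots,u_N$ be a run from $I$ to $H$. Colour the grid vertex $(i,j)\in\{0,\dots,N\}^2$ with $\kappa_X(u_i,u_j)$ if 3 divides $i+j$, and with $\kappa_Y(u_i,u_j)$ otherwise. Cut each unit square along the diagonal from $(i,j)$ to $(i+1,j+1)$.

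We apply Sperner's parity argument. Call an edge *special* if its ends have colours 0 and 1. The side $i=0$ has only colour 0, the side $i=N$ avoids 0, and the side $j=N$ avoids 1. These sides have no special edges. The side $j=0$ uses only 0 and 1, starts with 0 and ends with 1. It has an odd number of special edges.

Every inner edge belongs to two triangles. So some triangle has an odd number of special edges, and it must carry all three colours. The values of $i+j$ at its vertices are consecutive, so exactly one vertex was coloured by $\kappa_X$. The points of the other two are images of that vertex's point under moves. ∎

**The model.** A *test* is a tuple $\gamma=(f_1,f_2,a_0,a_1,a_2)$, where $f_1,f_2$ are moves and $(a_0,a_1,a_2)$ is a permutation of the three colours. Agents 1 and 2 have the actions $0,1,2$.

In a first phase, $\mathit{env}$ writes one letter of each required word per step. Together with the first letter, it chooses one of the following *roles*.

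- **Role $\mathsf X$.** It writes a word $v$. Agent 1 observes only its letters. Agent 2 observes the whole state.
- **Role $\mathsf Y$.** It writes a word $v'$. Agent 2 observes only its letters. Agent 1 observes the whole state.
- **Role $(\gamma,b)$**, with $b\in\{1,2\}$. It writes $v$ and $v'$ in parallel. Agent 1 observes only the letters of $v$, and agent 2 only those of $v'$.

The environment may move to an end state only if the written words are points and, in role $(\gamma,b)$, also $v'=f_b(v)$. It may write forever, which is safe. Finitely many states suffice: they store the role, the last letters, and the states of the deterministic automata mentioned above.

The second phase is given by the table below. The symbol $\bullet$ means that the agent distinguishes this state from every other. Otherwise, two states are indistinguishable for an agent exactly when their observations coincide. The observations in the table differ from those of the first phase.

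| State | Agent 1 sees | Agent 2 sees | Transition |
|---|---|---|---|
| end of $\mathsf X$ | # | $\bullet$ | Agent 2 names a colour $a$. If it is not allowed at $v$, go to $\mathit{fail}$. Otherwise $\mathit{env}$ picks $\gamma$ with $a_0=a$; go to $x_\gamma$. |
| end of $\mathsf Y$ | $\bullet$ | # | Agent 1 names a colour $a$. If it is not allowed at $v'$, go to $\mathit{fail}$. Otherwise $\mathit{env}$ picks $(\gamma,b)$ with $a_b=a$; go to $y_{\gamma,b}$. |
| end of $(\gamma,b)$ | # | # | Go to $g_{\gamma,b}$. |
| $x_\gamma$ | $\gamma$ | $\bullet$ | $\mathit{env}$ picks $b\in\{1,2\}$; go to $x'_b$. |
| $y_{\gamma,b}$ | $\bullet$ | $(\gamma,b)$ | Go to $y'$. |
| $g_{\gamma,b}$ | $\gamma$ | $(\gamma,b)$ | If agent 2 plays 0 (*diverts*), go to $\mathit{div}_b$. Otherwise it *keeps*; go to $k_b$. |
| $x'_b$ | (divert, $b$) | $\bullet$ | Agent 1 must play 0. |
| $\mathit{div}_b$ | (divert, $b$) | $\bullet$ | Agent 1 must play 1. |
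| $y'$ | $\bullet$ | keep | Go to $y''$. |
| $k_b$ | keep | keep | If agent 1 plays $b$, go to $\mathit{ok}$. Otherwise go to $z$. |
| $y''$ | $\bullet$ | last | Agent 2 must play 0. |
| $z$ | $\bullet$ | last | Agent 2 must play 1. |

Write $\mathsf X(v,\gamma)$, $\mathsf Y(v',\gamma,b)$ and $\mathsf T(v,\gamma,b)$ for the unique histories with the indicated words that end in $x_\gamma$, $y_{\gamma,b}$ and $g_{\gamma,b}$. The last exists exactly when $f_b(v)$ is defined. At this stage of the play, the only confusions between distinct histories are

$$\mathsf X(v,\gamma)\sim_1\mathsf T(v,\gamma,1)\sim_1\mathsf T(v,\gamma,2),\qquad \mathsf T(v,\gamma,b)\sim_2\mathsf Y(f_b(v),\gamma,b),\tag{2}$$

where histories that do not exist are omitted. For agent 2 this uses the injectivity of $f_b$. By perfect recall, later confusions occur only among extensions of histories from one class.

*Proof of Theorem 8.* **(1)** Take $\kappa$ from Lemma 4(1). At the ends of roles $\mathsf X$ and $\mathsf Y$, the designated agent names the $\kappa$-colour of the written point. It knows the history, because it has observed every state. As a result,

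$$\mathsf X(v,\gamma)\text{ is compatible}\iff\kappa(v)=a_0,\qquad \mathsf Y(v',\gamma,b)\text{ is compatible}\iff\kappa(v')=a_b.\tag{3}$$

In $x'_b$, $\mathit{div}_b$, $y''$ and $z$, the plan prescribes the required action. The remaining prescriptions concern $\mathsf T(v,\gamma,b)$ and its extension to $k_b$:

| Colour $\kappa(v)$ | Agent 2 in $g_{\gamma,b}$ | Agent 1 in $k_b$ |
|---|---|---|
| $a_0$ | keeps | no prescription |
| $a_{3-b}$ | diverts | not reached |
| $a_b$ | no prescription | plays $b$ |

No compatible path reaches $\mathit{fail}$, and each has at most two prescribed actions. We check that the acting agent always knows the history. We use (2), (3) and $\kappa(f_b(v))=\kappa(v)$.

- *Agent 2 in $g_{\gamma,b}$ or $z$.* It acts there only if $\kappa(v)\ne a_b$. Then $\mathsf Y(f_b(v),\gamma,b)$ is not compatible.
- *Agent 2 in $y''$, after $\mathsf Y(v',\gamma,b)$.* The only possible alternative reaches $z$ from $\mathsf T(v,\gamma,b)$, where $f_b(v)=v'$. But then $\kappa(v)=a_b$, so $z$ is not reached.
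- *Agent 1 in $x'_b$.* Here $\kappa(v)=a_0$, so the alternative ending in $\mathit{div}_b$ is not compatible.
- *Agent 1 in $\mathit{div}_b$.* Here $\kappa(v)\neq a_0$, so the alternative ending in $x'_b$ is not compatible.
- *Agent 1 in $k_b$.* It acts only if $\kappa(v)=a_b$. The only possible alternative reaches $k_{3-b}$ from $\mathsf T(v,\gamma,3-b)$. But agent 2 diverts in that history.

All agents of $\Gamma\setminus D$ have perfect information. The plan is therefore $D$-informed.

**(2)** Suppose that $Z$ halts and that some uniform strategies win. Let $\kappa_X(v)$ be the colour named by agent 2 after role $\mathsf X$ with word $v$. Let $\kappa_Y(v')$ be the colour named by agent 1 after role $\mathsf Y$ with word $v'$. Both colourings are admissible.

Take $v,f_1,f_2$ from Lemma 4(2), and form the test

$$\gamma=\big(f_1,f_2,\kappa_X(v),\kappa_Y(f_1(v)),\kappa_Y(f_2(v))\big).$$

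For this $v$ and $\gamma$, all five histories in (2) occur under the strategies.

After $\mathsf X(v,\gamma)$, agent 1 must play 0 in both $x'_1$ and $x'_2$. By uniformity, it would also play 0 in $\mathit{div}_b$ after $\mathsf T(v,\gamma,b)$, and lose. So agent 2 keeps for both values of $b$.

The resulting histories end in $k_1$ and $k_2$, and agent 1 cannot distinguish them. It plays the same action in both, so for some $b$ the play continues to $z$.

Agent 2 cannot distinguish that history from $\mathsf Y(f_b(v),\gamma,b)\,y'\,y''$. It must play 1 in the former and 0 in the latter. This is a contradiction.

Finally, a covering procedure would return $\top$ on $M_Z$ exactly when $Z$ does not halt. It would thus decide the halting problem. ∎

Theorems 5, 7 and 8 together prove Theorem 1.

## 6 Conclusions and Future work

The sub-model procedure can be improved in both cost and precision. One game on pairs of product states replaces its exponential enumeration. By Lemmas 2 and 3, this game decides exactly whether a coalition can win by acting only when all its members know the history. Exempting one member makes sound certification EXPTIME-hard. Exempting two makes it impossible, even for a safety goal and for plans with at most two prescribed actions per path.

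Three questions remain. First, Theorem 8 lets the environment write forever, so it does not settle the case of two exempt agents with a reachability goal. Second, for one exempt agent we determined the complexity in the size of the model, but not the optimal dependence on the LTL goal. Third, Algorithm 2 has not been implemented, and its gain on realistic models is still to be measured.
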